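# List Decoding Radius for Non-binary Cluster LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the largest rate at which non-binary cluster low-density parity-check (LDPC) codes can be list decoded, with bounded list size, from a fraction $\tau$ of adversarial bit errors. The variable node degree distribution is fixed, with bounded degrees of at least two. The upper bound holds for every Tanner graph with sublinear check degrees, every cluster size and every labeling. The check-regular random ensemble comes within $\epsilon$ of it once the check degree exceeds a constant times $\epsilon^{-2}$.

For column weight two, the optimal rate is the binary list decoding capacity $1-h(\tau)$ if $\tau\ge\tau_2\approx0.2415$, and is about $1-1.623\sqrt\tau$ otherwise. For $\tau<\tau_2$, a check degree of order $\epsilon^{-2}$ is necessary. For $\tau>\tau_2$, a large fixed check degree suffices if the clusters grow, and the list size is at most $h(\tau)/\epsilon+O(1)$. The results are combinatorial, and no efficient decoder is given.

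## I. Introduction

LDPC codes originate with Gallager [1], and Davey and MacKay [2] demonstrated the advantage of non-binary alphabets. In the cluster LDPC codes of Savin and Declercq [3], a variable node holds $r$ bits, a check node imposes $p\ge r$ binary constraints, and each edge carries a $p\times r$ matrix. These codes can have linear minimum distance with column weight two, that is, with only two edges at each variable node.

Nozaki, Maehara, Kasai and Sakaniwa [4] computed the average symbol and bit weight distributions of the irregular cluster ensembles. They obtained a condition under which a ball of linear radius around a codeword typically contains no other codeword. We ask how far a statement of this kind can be pushed when the center of the ball is arbitrary and a bounded number of codewords is allowed. We also ask whether a designed graph or labeling can do better than the random ensemble.

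For the minimum distance, the second question is open. Barg and Zémor [5] proved that random codes on graphs meet the Gilbert–Varshamov bound at rates up to about $0.202$. Barg, Mazumdar and Zémor [6] treated higher column weights, as well as random local codes on a fixed hypergraph. Frolov and Zyablov [7] obtained upper bounds by shortening. In the binary case the two sides do not meet.

For list decoding, Zyablov and Pinsker [8] showed that random linear codes of rate $1-h(\tau)-\epsilon$ have list size $2^{O(1/\epsilon)}$. Guruswami, Håstad and Kopparty [9] reduced this to $O(1/\epsilon)$, and Li and Wootters [10] to $h(\tau)/\epsilon+2$. Mosheiff et al. [11] proved that Gallager's ensemble achieves capacity as its degrees grow, and Silas [12] studied its list size. For binary codes of column weight two, the radii previously known to us are the Johnson radius of the distance in [6] and the designed distance of Tanner codes, which Srivastava and Tulsiani [13] approach with an efficient decoder.

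In this paper, we settle both questions for list decoding from bit errors. Let $L_d$ be the fraction of variable nodes of degree $d$, where $2\le d\le d_{\max}$, and put $L(x)=\sum_dL_dx^d$. Among codes with sublinear check degrees, the optimal rate at radius $\tau$ is $1-\mu$, where

$$
\mu:=\sup_{0<\alpha\le1}\frac{L(\alpha)}{\alpha}\,h\Bigl(\min\Bigl\{\frac{\tau}{L(\alpha)},\frac12\Bigr\}\Bigr). \tag{1}
$$

For regular codes, this expression also describes the distance bound of [6]. We show that it is the exact limit for list decoding, and that the check-regular ensemble of [4] approaches it as the check degree grows. For column weight two and $\tau\ne\tau_2$, we also determine the order of the check degree required.

Section II fixes the notation. Section III bounds the rate of arbitrary cluster codes. Section IV studies the subcodes of a random code. Section V bounds its list size and gives numerical examples.

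## II. Preliminaries

This section recalls the codes and the ensemble, and evaluates $\mu$. We fix $\tau\in(0,1/2)$ and $L$ throughout. A *constant* depends only on them. We write $\log$ for $\log_2$ and $h$ for the binary entropy function, and put $h_0:=h(\tau)$ and $\bar d:=L'(1)$.

### A. Cluster LDPC Code and Its Ensemble

A Tanner graph has $N$ variable nodes, $M$ check nodes and $E=\bar dN$ edges. Parallel edges are allowed. Each edge is labeled by a *cluster*, which is a binary $p\times r$ matrix of rank $r$. A word $(\boldsymbol x_1,\dots,\boldsymbol x_N)\in(\mathbb F_2^r)^N$ is a codeword if, at every check node, the adjacent symbols multiplied by their clusters sum to zero. The bit length is $n=rN$. The true rate is at least the design rate $1-pM/n$.

In the ensemble $\mathcal G(N,p,r,L,d_c)$, all check nodes have degree $d_c$. The sockets are matched by a uniformly random permutation, and the clusters are independent and uniform. This is the ensemble of [4] with $\rho(x)=x^{d_c-1}$.

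For a set $A$ of check nodes, let $S(A)$ be the set of variable nodes all of whose edges end in $A$. Define
$$a(A):=|A|/M,\qquad s(A):=|S(A)|/N .$$

### B. List Decodability and the Function $\mu$

A word is *light* if its bit weight is at most $\tau n$. A linear code is *$(\tau,\ell)$-list decodable* if each coset contains at most $\ell$ light words. Equivalently, each Hamming ball of radius $\tau n$ contains at most $\ell$ codewords.

Define $\phi(0):=0$ and
$$\phi(s):=s\,h(x),\qquad x=\min\{\tau/s,1/2\},\qquad 0<s\le1 .$$
Thus $\mu=\sup_\alpha\phi(L(\alpha))/\alpha\ge h_0$. The number of light words supported on $sn$ given positions is $2^{n\phi(s)-o(n)}$.

Since $\phi'(s)=-\log(1-x)$, the function $\phi$ is concave and satisfies $\phi'(1)\le\phi'\le1$ and $h_0s\le\phi(s)\le s$.

For $0<x\le1/2$, put
$$\kappa(x):=\frac{h(x)}{-\log(1-x)}=1-x+g(x)\ln\frac1x,\qquad g(x):=\frac{x}{-\ln(1-x)} .$$
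The function $g$ is decreasing and exceeds $1/2$, so $x\kappa'(x)<-1/2$. Hence $\kappa$ decreases from $\infty$ to $1$. Let $\tau_d$ be the solution of $\kappa(\tau_d)=d$.

**Lemma 1.**

1. If $\bar d<\kappa(\tau)$, then $\mu>h_0$.
2. Suppose that $L$ has one degree or two consecutive degrees, and that $\bar d\ge\kappa(\tau)$. Then $\phi(L(\alpha))<h_0\alpha$ for $0<\alpha<1$. In particular, $\mu=h_0$.
3. If $L(x)=x^d$ and $\tau<\tau_d$, then $\mu=h(\tau_d)(\tau/\tau_d)^{1-1/d}$. The supremum is attained at $\alpha=(\tau/\tau_d)^{1/d}$.

*Proof:* Put $\psi(\alpha):=\alpha L'(\alpha)/L(\alpha)\ge2$ and $x=\min\{\tau/L(\alpha),1/2\}$. Then
$$\frac{d}{d\ln\alpha}\ln\frac{\phi(L(\alpha))}{\alpha}=\frac{\psi(\alpha)}{\kappa(x)}-1 .$$
Since $\psi(1)=\bar d$, this gives the first claim. It also gives the third, in which $\psi\equiv d$.

For the second claim, $d\psi/d\ln\alpha$ is the variance of a distribution on two consecutive integers, so it is at most $1/4$. Where $x<1/2$, we have $d\kappa(x)/d\ln\alpha=-x\kappa'(x)\psi>1$. Thus $\psi-\kappa$ strictly decreases there, and it is non-negative at $\alpha=1$. Where $x=1/2$, we have $\psi-\kappa\ge1$. Therefore $\phi(L(\alpha))/\alpha$ is strictly increasing. ∎

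## III. Upper Bound on the Rate of Cluster LDPC Codes

In this section, we consider a sequence of cluster LDPC codes with $N\to\infty$. We assume that the codes are $(\tau,2^{o(n)})$-list decodable and that their true rates tend to $R$. The labels are arbitrary, and the cluster size may depend on $N$. As in [7], we restrict the code to a subgraph.

**Lemma 2.** Suppose that each code has a random set $A$ which contains every check node with probability $\alpha$. Suppose also that $s(A)\ge s_0-o(1)$ with probability $1-o(1)$. Then $\phi(s_0)\le\alpha(1-R)$.

*Proof:* Choose a basis of the dual code among the rows of the binary parity-check matrix. Let $b(A)$ count the chosen rows that belong to check nodes in $A$. Its mean is $\alpha(1-R)n+o(n)$.

All other chosen rows vanish on $S(A)$. Hence the words supported on $S(A)$ lie in at most $2^{b(A)}$ cosets. List decodability gives $n\phi(s(A))\le b(A)+o(n)$ for every $A$. Taking expectations proves the lemma. ∎

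### A. Sublinear Check Degree

**Theorem 1.** If the codes have variable degree distribution $L$ and maximum check degree $o(N)$, then $R\le1-\mu$.

*Proof:* Put the check nodes into $A$ independently with probability $\alpha$. A variable node of degree $d$ lies in $S(A)$ with probability at least $\alpha^d$. This event is independent of the corresponding event for all but $o(N)$ variable nodes. Hence $s(A)$ has mean at least $L(\alpha)$ and variance $o(1)$. Apply Lemma 2 for each $\alpha$. ∎

### B. Fixed Check Degree

Every large regular graph has vertex sets that are denser than random sets by a term of order $d_c^{-1/2}$; compare Alon [14]. The standard Gaussian construction of such sets gives the following refinement.

**Theorem 2.** Suppose that the codes are $(2,d_c)$-regular with $d_c$ fixed. For $0<\alpha<1$, let $z_\alpha$ be the $\alpha$-quantile of the standard normal law. Then
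$$R\le1-\frac1\alpha\,\phi\Bigl(\alpha^2+\frac{\exp(-z_\alpha^2)}{2\pi\sqrt{d_c}}\Bigr).$$
In particular, if $\tau<\tau_2$, then $R\le1-\mu-c/\sqrt{d_c}$ for a constant $c>0$.

*Proof:* Give the check nodes independent standard normal variables $G_j$. Put $Z_j:=G_j+d_c^{-1/2}\sum_{j'}G_{j'}$, where $j'$ runs over the distinct other check nodes that share a variable node with $j$. Let
$$A:=\{j: Z_j\le z_\alpha\sqrt{\operatorname{Var}Z_j}\}.$$

The variances are at most $2$. Two distinct check nodes that share a variable node have covariance at least $2/\sqrt{d_c}$. Hence the two ends of every variable node have correlation $\varrho\ge1/\sqrt{d_c}$.

By Mehler's formula, both ends lie in $A$ with probability $\sum_kc_k^2\varrho^k$. Here $c_k$ are the normalized Hermite coefficients of the indicator of $(-\infty,z_\alpha]$. We have $c_0^2=\alpha^2$ and $c_1^2=\exp(-z_\alpha^2)/(2\pi)$. The dependence has bounded range, so $s(A)$ has variance $o(1)$. Lemma 2 gives the first claim.

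For the second claim, take $\alpha=\sqrt{\tau/\tau_2}$ and use $\phi'\ge\phi'(1)>0$. ∎

## IV. Subcodes in the Cluster LDPC Code Ensemble

From now on, the code is drawn from $\mathcal G(N,p,r,L,d_c)$, and $R$ denotes its design rate. We assume that $0<R\le1-h_0$ and that $d_c$ exceeds a sufficiently large constant. Then

$$
p=r(1-R)\,d_c/\bar d\ \ge\ r\,h_0\,d_c/\bar d , \tag{2}
$$

so $p$ is large and $p\ge2r$. We write *a.a.s.* for "with probability tending to one as $N\to\infty$, all other parameters being fixed."

Suppose that each check node $j$ is given a subspace $U_j$ of a binary vector space. For a variable node $i$, let $T_i$ be the intersection of the $U_j$ over its neighbors. Define
$$\bar u:=\frac1M\sum_j\dim U_j,\qquad \bar t:=\frac1N\sum_i\dim T_i,\qquad \bar v:=\frac1{M^2}\sum_{j,j'}\dim(U_j\cap U_{j'}).$$

### A. Properties of the Tanner Graph

**Lemma 3.** Fix $\zeta\in(0,1)$, put $\beta(\zeta):=(\zeta/(\mathrm e\,d_{\max}^2))^2$, and assume $d_c\ge4\bar d/\zeta$. The following hold a.a.s.

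- **(G1)** For every $A$, we have $s(A)\le L(a(A))+3\bar d/\sqrt{d_c}$.
- **(G2)** If $a(A)\le\beta(\zeta)$, then at most $\zeta a(A)N$ variable nodes have two or more edges into $A$. In particular, $s(A)\le\zeta a(A)$.
- **(G3)** For every $D\ge1$ and all subspaces $U_1,\dots,U_M$ of $\mathbb F_2^D$, we have $\bar t\le\bar v+3\bar dD^2/\sqrt{d_c}$.

*Proof:* Fix the subspaces. A transposition of the socket permutation changes $N\bar t$ by at most $2D$. Azuma's inequality gives
$$\Pr\Bigl[\bar t\ge\mathbb E\bar t+\frac{3\bar dD^2}{\sqrt{d_c}}\Bigr]\le\exp\Bigl(-\frac{9\bar d^2D^4N^2}{8D^2E\,d_c}\Bigr)=\exp\Bigl(-\frac98D^2M\Bigr).$$
There are at most $2^{D^2M}$ choices of subspaces. Hence a.a.s. this deviation occurs for no $D$ and no choice.

Keeping only two sockets of each variable node shows that $\mathbb E\bar t\le\bar v$. Indeed, allowing the two check sockets to coincide can only increase the mean. This gives (G3).

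For (G1), take $D=1$, with $U_j\ne0$ exactly for $j\in A$. Then $\bar t=s(A)$ and $\mathbb E\bar t\le L(a(A))$.

For (G2), let $|A|=m=aM$ with $a\le\beta(\zeta)$, and put $w:=\lceil\zeta aN\rceil\ge4m$. The probability that some $w$ variable nodes each have two edges into $A$ is at most
$$\binom Nw(d_{\max}^2a^2)^w\le(\mathrm e\,d_{\max}^2a/\zeta)^w\le a^{w/2}\le a^{2m}.$$
Summing over $A$ gives at most $\sum_{1\le m\le\beta(\zeta)M}(\mathrm em/M)^m=o(1)$. ∎

### B. Small Weight Codewords

Choose a constant $\zeta_0\in(0,h_0/2]$ with $(2\mathrm e/\zeta_0)^{\zeta_0/h_0}\le\sqrt2$, and put $\beta_0:=\beta(\zeta_0)$. We repeat the first moment count of [4], but only over the supports that (G2) allows. This makes the bound uniform in the cluster size.

**Lemma 4.** With probability at least $1-2^{-p/4}-o(1)$, the support of every non-zero codeword is adjacent to more than $\beta_0M$ check nodes.

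*Proof:* Consider a codeword with $w$ non-zero symbols, adjacent to exactly $m=aM\le\beta_0M$ check nodes. By (G2), we need only consider $w\le\zeta_0aN$.

The clusters are injective, so each of the $m$ check nodes has at least two edges from the support. The support therefore has at least $\max\{2m,2w\}\ge m+w$ edges. Given the graph and the word, the $m$ check nodes are satisfied independently, each with probability at most $1/(2^p-1)\le2^{1-p}$.

The expected number of such codewords is thus at most
$$\binom Mm\binom Nw a^{m+w}\,2^{rw+(1-p)m}\le(2\mathrm e)^m\Bigl(\frac{\mathrm eaN}{w}\Bigr)^w2^{rw-pm}.$$
Since $raN=mp/(1-R)\le mp/h_0$, we have
$$(\mathrm eaN/w)^w\,2^{rw}\le(2\mathrm e/\zeta_0)^{\zeta_0raN}\le2^{pm/2}.$$
There are at most $pm$ values of $w$. The total is at most $\sum_{m\ge1}pm\,(2\mathrm e\,2^{-p/2})^m\le2^{-p/4}$. ∎

### C. Entropy and Dimension of Subcodes

Let $W$ be a linear subcode. Each bit position defines a linear functional on $W$. From now on, $U_j\subseteq W^*$ is the span of the functionals of all bits adjacent to check node $j$. Thus $\dim U_j$ is the dimension of the projection of $W$ onto those bits. In particular, $\bar u=\bar u(W)$ is monotone in $W$.

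Choose a bit position uniformly at random. Let $X\in W^*$ be its functional, and let $T$ be the space $T_i$ of its variable node. Since $X\in T$, the conditional entropy satisfies $H(X\mid T)\le\bar t$.

The next lemma adapts the type counting of [11] to local dimensions.

**Lemma 5.** Fix $D_0$. A.a.s., every subcode of dimension $1\le D\le D_0$ satisfies

$$
H(X\mid T)\ge(1-R)\,\bar u-3D^2/p . \tag{3}
$$

*Proof:* Fix the graph and $D$. A subspace with a chosen basis is described by one vector of $\mathbb F_2^D$ at each bit position. There are at most $2^{D^2M}$ choices of the spaces $U_j$, and they determine $T$ at every position. For each choice, the method of types shows that at most
$$n^{O_D(1)}\,2^{n((1-R)\bar u-3D^2/p)}$$
assignments of vectors violate (3).

Fix an assignment that induces the chosen $U_j$. If the labels were unrestricted uniform matrices, the $p$ rows of check node $j$ would give independent uniform elements of $U_j$. They would all vanish with probability $2^{-p\dim U_j}$. By (2), all $d_c$ labels at this node would have rank $r$ with probability at least $1-d_c2^{r-p}\ge1/2$.

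Hence the assignment describes a subcode with probability at most $2^{M-n(1-R)\bar u}$. Since $M\le n/p$, the union bound is $n^{O_D(1)}2^{(D^2+1-3D^2)n/p}=o(1)$. ∎

We call a code *typical* if it has the properties in Lemmas 3–5. Here (G2) is required for $\zeta_0$ and, in Section V-B, for two further constants. The value of $D_0$ is chosen in each theorem. A code is typical with probability at least $1-2^{-p/4}-o(1)$.

Inequality (3) sees only local dimensions, whereas a list size bound needs the global dimension. We connect the two by fixing the values at one check node at a time. This is a linear analogue of conditioning in correlation rounding [15].

**Lemma 6.** There is a constant $c_0>0$ with the following property. In a typical code, every subcode $W$ of dimension $D\le\min\{D_0,c_0\sqrt{d_c}\}$ satisfies $\bar u(W)\ge h_0D/2$.

*Proof:* Put $\beta_1:=\min\{\beta_0,h_0/4\}$ and $c_0:=h_0\beta_1/(8\bar d)$. We use induction on $D$, the case $D=0$ being trivial.

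First, $\bar u\ge\beta_1D$. For $D=1$ this follows from Lemma 4. For $D\ge2$, apply the induction hypothesis to a hyperplane of $W$.

Next, (G3), (3) and (2) give
$$\bar v\ge h_0\bar u-\frac{3D^2}{p}-\frac{3\bar dD^2}{\sqrt{d_c}}\ge h_0\bar u-\frac{4\bar dD^2}{\sqrt{d_c}}\ge\frac{h_0}2\,\bar u .$$
Hence some $j$ with $U_j\ne0$ satisfies
$$\frac1M\sum_{j'}\dim(U_j\cap U_{j'})\ge\frac{h_0}2\dim U_j .$$

Let $W'\subset W$ be the annihilator of $U_j$. It has dimension $D-\dim U_j$, and its local dimension at $j'$ is $\dim U_{j'}-\dim(U_j\cap U_{j'})$. Therefore
$$\bar u(W)\ge\bar u(W')+\frac{h_0}2\dim U_j\ge\frac{h_0}2D. \qquad ∎$$

## V. List Size for the Cluster LDPC Code Ensemble

Let $\boldsymbol y_0,\dots,\boldsymbol y_D$ be affinely independent light words in one coset. Let $W_k$ be the span of $\boldsymbol y_1-\boldsymbol y_0,\dots,\boldsymbol y_k-\boldsymbol y_0$, and put $W:=W_D$. Write $Y_k$ for the bit of $\boldsymbol y_k$ at the random position.

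We call $k\in\{1,\dots,D\}$ a *pivot* of a subspace $U\subseteq W^*$ if some element of $U$ vanishes on $W_{k-1}$ but not on $W_k$. Every $U$ has exactly $\dim U$ pivots.

Let $A_k$ be the set of check nodes $j$ for which $k$ is a pivot of $U_j$. Let $t_k$ be the probability that $k$ is a pivot of $T$.

**Lemma 7.** We have $\sum_ka(A_k)=\bar u$, $\sum_kt_k=\bar t$ and $t_k\le s(A_k)$. Moreover,

$$
H(X\mid T)\le h_0+\sum_{k=1}^D\phi(t_k). \tag{4}
$$

*Proof:* The two sums count pivots. A pivot of $T_i$ is a pivot of every adjacent $U_j$, so $t_k\le s(A_k)$.

The bits $Y_0,\dots,Y_D$ determine $X$, and $H(Y_0)\le h_0$. If $k$ is not a pivot of $T$, then two elements of $T$ that agree on $W_{k-1}$ also agree on $W_k$. In that case $Y_k$ is determined by $T,Y_0,\dots,Y_{k-1}$.

The other case has probability $t_k$. Conditionally on it, $Y_k=1$ with probability at most $\tau/t_k$. Hence $H(Y_k\mid T,Y_0,\dots,Y_{k-1})\le\phi(t_k)$, and the chain rule gives (4). ∎

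### A. Achieving the Upper Bound

**Theorem 3.** There is a constant $C$ with the following property. Let $\epsilon>0$ and $d_c\ge C/\epsilon^2$, and let $(p,r)$ be any cluster size with design rate $0<R\le1-\mu-\epsilon$. Then a code from $\mathcal G(N,p,r,L,d_c)$ is $(\tau,2^{5/\epsilon})$-list decodable with probability at least $1-2^{-p/4}-o(1)$.

*Proof:* Put $D=D_0:=\lfloor5/\epsilon\rfloor+1$, and consider a typical code. For large $C$, we have $D\le c_0\sqrt{d_c}$, and (2) gives $3D^2/p\le h_0/4$. We claim that

$$
\phi(s(A))\le(\mu+\epsilon/2)\,a(A)\quad\text{for every }A. \tag{5}
$$

If $a(A)\le\beta_0$, then (G2) gives $\phi(s(A))\le\zeta_0a(A)\le\mu a(A)$. Otherwise, (G1) and $\phi'\le1$ give $\phi(s(A))\le\mu a(A)+3\bar d/\sqrt{d_c}$. The last term is at most $\epsilon\beta_0/2$ for large $C$, which proves (5).

Suppose that a coset contains more than $2^{5/\epsilon}$ light words. Then it contains $D+1$ affinely independent light words. By (3), (4) and (5),
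$$(\mu+\epsilon)\,\bar u-h_0/4\le h_0+(\mu+\epsilon/2)\,\bar u .$$
Thus $\bar u\le5h_0/(2\epsilon)<h_0D/2$, which contradicts Lemma 6. ∎

Theorems 1 and 3, with Lemma 1, give the following corollary.

**Corollary 1.** Fix $L$ with rational coefficients. Among sequences of cluster LDPC codes with variable degree distribution $L$ and check degrees $o(N)$, the supremum of the rates with bounded list size at radius $\tau$ is $1-\mu$. For it to equal the capacity $1-h(\tau)$, it is necessary that
$$\bar d\ \ge\ \frac{h(\tau)}{-\log(1-\tau)} .$$
This condition is also sufficient when $L$ has one degree or two consecutive degrees.

**Remark 1.** The typical codes of Theorem 3 also have minimum bit distance greater than $\tau n$. Indeed, a non-zero light codeword gives $D=1$ and $\boldsymbol y_0=\boldsymbol 0$, so the term $h_0$ disappears from (4). Then $\epsilon\bar u/2\le3/p$, which contradicts Lemma 6 and (2) for large $C$. This is the analogue, for the present ensemble, of the distance bound of [6].

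### B. Achieving Capacity with Fixed Check Degree

In this subsection, we assume that $L(x)=x^{d_v}$ and $d_v>\kappa(\tau)$. By regularity, $\bar t\le\bar u$ and $s(A)\le a(A)$.

**Lemma 8.** There is a constant $\sigma>0$ such that, in a typical code, every set $A$ with $a=a(A)$ satisfies

$$
\phi(t)\le h_0a-\sigma(a-t)\quad\text{for }0\le t\le s(A), \tag{6}
$$

$$
a-s(A)\ge\sigma\min\{a,1-a\}. \tag{7}
$$

*Proof:* Since $\phi'(1)=h_0/\kappa(\tau)$, we can choose a constant $\zeta_1\le h_0/2$ with $(1-\zeta_1)d_v\phi'(1)>h_0$. Put $\beta:=\beta(\zeta_1)$ and $s:=s(A)$. There are three cases.

- If $a\le\beta$, then (G2) gives $\phi(s)\le h_0a/2$.
- If $a\ge1-\beta$, apply (G2) to the complement of $A$. At least $(1-\zeta_1)d_v(1-a)N$ of its edges go to distinct variable nodes. Thus $1-s\ge(1-\zeta_1)d_v(1-a)$. By concavity, $\phi(s)\le h_0-(1-\zeta_1)d_v\phi'(1)(1-a)$.
- If $\beta\le a\le1-\beta$, then $h_0a-\phi(a^{d_v})$ is at least a positive constant, by Lemma 1. By (G1), the same holds for $h_0a-\phi(s)$ when $d_c$ is large.

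Hence $\phi(s)\le h_0a-\sigma_1\min\{a,1-a\}$ for a constant $\sigma_1>0$. Put $\sigma:=\min\{\sigma_1/d_v,\phi'(1)\}$.

Inequality (7) follows from $\phi(s)\ge h_0s$. For (6), note that $1-s\le d_v(1-a)$, so $a-s\le d_v\min\{a,1-a\}$. Combine this with $\phi(t)\le\phi(s)-\phi'(1)(s-t)$. ∎

Lemma 6 applies only up to dimension $c_0\sqrt{d_c}$. The next lemma has no such restriction and loses only an additive constant. Its proof uses min-wise hashing [16].

**Lemma 9.** There is a constant $C_1$ with the following property. In a typical code, every subcode $W$ with $\dim W\le D_0$ and $\bar u-\bar t\le1/\sigma$ satisfies $\dim W\le\bar u+C_1$.

*Proof:* We use the subspace metric
$$\operatorname{dist}(U,U'):=\dim U+\dim U'-2\dim(U\cap U').$$
For a variable node $i$, let $\Delta_i$ be the sum of $\dim U_j-\dim T_i$ over its $d_v$ edges. The mean of $\Delta_i$ is at most $\Delta:=d_v/\sigma$. The spaces adjacent to $i$ are at pairwise distance at most $\Delta_i$. Their union has at most $2^{\Delta_i}|T_i|$ elements.

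First, we find a space that is close to a constant fraction of the $U_j$. Order $W^*$ uniformly at random, and color each check node $j$ by the first element of $U_j$. All neighbors of $i$ receive the same color with probability at least $2^{-\Delta_i}$. By Jensen's inequality, the expected fraction of such variable nodes is at least $2^{-\Delta}$.

Put $\zeta_2:=2^{-\Delta-1}$. If every color class has at most $\beta(\zeta_2)M$ elements, then this fraction is at most $\zeta_2$, by (G2). Hence a larger class exists with probability at least $\zeta_2$. Two independent uniform check nodes therefore have the same color with probability at least $2c_1:=\zeta_2\beta(\zeta_2)^2$.

For given $j,j'$, the probability of equal colors is
$$\frac{|U_j\cap U_{j'}|}{|U_j\cup U_{j'}|}\le2^{-\operatorname{dist}(U_j,U_{j'})/2}.$$
Thus some $U=U_{j_0}$ is within distance $m_0:=\lceil2\log(1/c_1)\rceil$ of at least $c_1M$ of the $U_j$.

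Second, we extend this to the average distance. For integers $m\ge m_0$, put $B_m:=\{j:\operatorname{dist}(U_j,U)>m\}$, so that $1-a(B_m)\ge c_1$. Counting edges and using (7), at least
$$\bigl(a(B_m)-s(B_m)\bigr)N\ge\sigma c_1\,a(B_m)N$$
variable nodes have neighbors both inside and outside $B_m$. A variable node $i$ has this property for at most $\Delta_i$ values of $m$. Summing over $m$ gives
$$\frac1M\sum_j\operatorname{dist}(U_j,U)\le m_0+\frac{\Delta}{\sigma c_1}=:\Delta'.$$

Finally, let $W'\subseteq W$ be the annihilator of $U$. Then $\dim U\le\bar u(W)+\Delta'$ and $\bar u(W')\le\Delta'$. Put $D_1:=\lfloor2\Delta'/h_0\rfloor+1$. This is a constant, so we may assume $D_1\le c_0\sqrt{d_c}$. By Lemma 6, $W'$ has no subspace of dimension $D_1$. Hence
$$\dim W=\dim U+\dim W'\le\bar u(W)+\Delta'+D_1. \qquad ∎$$

It remains to count the light words that depend affinely on the others. As in [9], each such dependence costs entropy. Given an affine basis $\boldsymbol y_0,\dots,\boldsymbol y_D$ chosen from a set $\Lambda$, call an index $k\ge1$ *double* if some $\boldsymbol y'\in\Lambda\setminus\{\boldsymbol y_k\}$ satisfies $\boldsymbol y'-\boldsymbol y_k\in W_{k-1}$.

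**Lemma 10.** Every set $\Lambda\subseteq\mathbb F_2^n$ of affine dimension $D$ contains an affine basis whose number $m$ of double indices satisfies $|\Lambda|\le D+3^m$.

*Proof:* We use induction on $D$, the case $D=0$ being trivial. Put $\nu:=|\Lambda|-D$.

The affine functions on $\Lambda$ form a space of dimension $D+1$. Let $f$ be a non-zero one with the smallest support, of size $w$. The functions vanishing at $D-1$ chosen points contain a two-dimensional space. Its three non-zero members have total support size at most $2(\nu+1)$. Hence $w\le2(\nu+1)/3$.

Let $\Lambda'$ be the zero set of $f$ in $\Lambda$. By minimality, $f$ is the only non-zero affine function that vanishes on $\Lambda'$. So $\Lambda'$ has affine dimension $D-1$. Its parameter is $\nu'=\nu+1-w\ge\nu/3$.

Take the basis of $\Lambda'$ given by induction, and append a point of $\Lambda\setminus\Lambda'$. If $w=1$, then $\nu=\nu'$. If $w\ge2$, the new index is double and $\nu\le3\nu'$. ∎

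**Theorem 4.** Let $L(x)=x^{d_v}$ with $d_v>\kappa(\tau)$. There is a constant $C$ with the following property. Let $\epsilon>0$ and $d_c\ge C$, and let the cluster size satisfy $p\ge C/\epsilon^3$ and $0<R\le1-h(\tau)-\epsilon$. Then a code from $\mathcal G(N,p,r,L,d_c)$ is $(\tau,\,h(\tau)/\epsilon+C)$-list decodable with probability at least $1-2^{-p/4}-o(1)$.

*Proof:* Consider a typical code with $D_0:=(1+C_2)/\epsilon$, where $C_2$ is a constant chosen at the end. Suppose that a coset contains a set $\Lambda$ of exactly $\lfloor h_0/\epsilon+C_2\rfloor+1$ light words. Choose its basis by Lemma 10. Then $D\le D_0$, and $3D^2/p\le\epsilon$ for large $C$.

By (3), (4) and (6),
$$(h_0+\epsilon)\,\bar u-\epsilon\le H(X\mid T)\le h_0+h_0\bar u-\sigma(\bar u-\bar t).$$
Thus $\epsilon\bar u+\sigma(\bar u-\bar t)\le h_0+\epsilon\le1$. Lemma 9 now gives

$$
D\le\bar u+C_1\le h_0/\epsilon+1+C_1 . \tag{8}
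$$

We next bound the number $m$ of double indices. Consider a non-zero codeword of relative weight $z$. By (3) and Lemma 6, it satisfies $h(z)\ge h_0^2/2-3/p\ge h_0^2/4$. Hence $z\ge z_0$ for a constant $z_0\in(0,\tau)$.

Let $k$ be a double index, with second word $\boldsymbol y'$. Let $Z$ be the bit of $\boldsymbol y'-\boldsymbol y_k$ at the random position. Then $Z$ is determined by $Y_0,\dots,Y_{k-1}$, and $z:=\Pr[Z=1]$ lies in $[z_0,2\tau]$. Both words are light, so $\Pr[Y_k=1,Z=0]\le\tau-z/2$. Therefore
$$H(Y_k\mid Y_0,\dots,Y_{k-1})\le z+(1-z)\,h\Bigl(\frac{\tau-z/2}{1-z}\Bigr)\le h_0-\gamma .$$
Here $\gamma>0$ is a constant, by compactness and the strict concavity of $h$.

Every other index contributes entropy at most $h_0$. Together with (3) and (8), this gives
$$h_0(D-C_1)-1\le H(X\mid T)\le H(Y_0,\dots,Y_D)\le h_0(D+1)-\gamma m .$$
Hence $m\le(C_1+2)/\gamma$. By Lemma 10 and (8),
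$$|\Lambda|\le h_0/\epsilon+1+C_1+3^{(C_1+2)/\gamma}.$$
Neither $C_1$ nor $\gamma$ depends on $C_2$. Choosing $C_2:=1+C_1+3^{(C_1+2)/\gamma}$ gives a contradiction. ∎

Let $R^*(\tau,d_c)$ be the supremum of the limiting rates of $(2,d_c)$-regular cluster LDPC codes with bounded list size at radius $\tau$. The supremum ranges over all graphs with $N\to\infty$, all cluster sizes and all labelings. The design rates $1-2p/(rd_c)$ are dense in $[0,1-2/d_c]$, so Theorems 1–4 give the following corollary.

**Corollary 2.** Fix $\tau\ne\tau_2$. For all sufficiently large $d_c$,
$$
R^*(\tau,d_c)=
\begin{cases}
1-h(\tau), & \tau_2<\tau<1/2,\\[2pt]
1-h(\tau_2)\sqrt{\tau/\tau_2}-\Theta_\tau\bigl(d_c^{-1/2}\bigr), & 0<\tau<\tau_2 .
\end{cases}
$$

### C. Numerical Examples

Solving $\kappa(\tau_d)=d$ gives $\tau_2\approx0.2415$, $\tau_3\approx0.1076$ and $\tau_4\approx0.0444$. Column weights $2$, $3$ and $4$ therefore attain capacity up to the rates $0.2025$, $0.5075$ and $0.7378$, approximately, and not beyond. Above the first of these rates, the optimal radius for column weight two is about $0.3797(1-R)^2$.

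Table I lists the optimal radii given by Corollary 1. The last column is the Johnson radius $(1-\sqrt{1-2\delta})/2$, where $\delta$ is the distance bound of Remark 1 for $d_v=2$. It is the radius that follows from that distance bound alone.

**Table I.** Optimal list decoding radius, rounded to four decimals.

| Rate | $d_v=2$ | $d_v=3$ | $d_v=4$ | All binary codes | Johnson radius, $d_v=2$ |
|---|---|---|---|---|---|
| 0.20 | 0.2430 | 0.2430 | 0.2430 | 0.2430 | 0.1415 |
| 0.50 | 0.0949 | 0.1100 | 0.1100 | 0.1100 | 0.0500 |
| 0.75 | 0.0237 | 0.0389 | 0.0417 | 0.0417 | 0.0120 |
| 0.90 | 0.0038 | 0.0098 | 0.0123 | 0.0130 | 0.0019 |

The examples in [4] are $(2,8)$-regular with design rate $1/2$. Theorem 2 with $\alpha=1/2$ shows that such codes have list decoding radius below $0.078$, whatever the graph, the labels and the cluster size.

## VI. Conclusion

We have found the optimal trade-off between rate and list decoding radius, under bit errors, for cluster LDPC codes with sublinear check degrees and a fixed variable degree distribution of minimum degree at least two. The check-regular ensemble of [4] attains it as the check degree grows, so no design of the graph or the labels can improve on it in this limit. For column weight two, a bounded check degree suffices when $\tau>\tau_2$, while the necessary and sufficient order is $\epsilon^{-2}$ when $\tau<\tau_2$.

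The upper bounds concern list decoding and do not determine the optimal minimum distance. Efficient decoding up to the optimal radius, and list size $O(1/\epsilon)$ outside the range of Theorem 4, are left open.

## References

[1] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[2] M. C. Davey and D. J. C. MacKay, "Low-density parity check codes over GF(q)," *IEEE Commun. Lett.*, vol. 2, 1998.

[3] V. Savin and D. Declercq, "Linear growing minimum distance of ultra-sparse non-binary cluster-LDPC codes," in *Proc. ISIT*, 2011.

[4] T. Nozaki, M. Maehara, K. Kasai, and K. Sakaniwa, "Weight distribution for non-binary cluster LDPC code ensemble," arXiv:1305.2480, 2013.

[5] A. Barg and G. Zémor, "Distance properties of expander codes," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] A. Barg, A. Mazumdar, and G. Zémor, "Weight distribution and decoding of codes on hypergraphs," *Adv. Math. Commun.*, vol. 2, 2008.

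[7] A. Frolov and V. Zyablov, "Upper and lower bounds on the minimum distance of expander codes," in *Proc. ISIT*, 2011.

[8] V. V. Zyablov and M. S. Pinsker, "List cascade decoding," *Probl. Peredachi Inf.*, vol. 17, no. 4, 1981.

[9] V. Guruswami, J. Håstad, and S. Kopparty, "On the list-decodability of random linear codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[10] R. Li and M. Wootters, "Improved list-decodability of random linear binary codes," in *Proc. APPROX/RANDOM*, 2018.

[11] J. Mosheiff, N. Resch, N. Ron-Zewi, S. Silas, and M. Wootters, "LDPC codes achieve list decoding capacity," in *Proc. FOCS*, 2020.

[12] S. Silas, "The list size of random linear and LDPC codes at capacity," arXiv:2609.06570, 2026.

[13] S. Srivastava and M. Tulsiani, "List decoding expander-based codes up to capacity in near-linear time," in *Proc. FOCS*, 2025.

[14] N. Alon, "On the edge-expansion of graphs," *Combin. Probab. Comput.*, vol. 6, 1997.

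[15] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *Proc. FOCS*, 2011.

[16] A. Z. Broder, "On the resemblance and containment of documents," in *Proc. Compression and Complexity of Sequences*, 1997.
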